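# On the Existence of Stationary Distributions for Locally Adaptive Diffusion-Based Sampling Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty estimates from Bayesian neural networks are only as reliable as the sampler that produces them. Several popular samplers borrow the adaptive step sizes of neural network optimizers and omit, or scale down, the drift term that compensates for adaptivity. Rensmeyer and Niggemann showed that in one dimension this multiplies the sampled density by a power of the metric. But in higher dimensions, is there a sampled density at all? In this paper, we prove a dichotomy for metrics computed from the gradient. If the metric is a scalar function times a constant matrix, the one-dimensional formula holds in every dimension. For every other metric, there is a smooth posterior with exponential tails on which the sampler escapes to infinity at linear speed. The escape occurs both for the limiting diffusion and for the actual algorithm, with small constant or decreasing step sizes. When the drift term is omitted, we also determine exactly which metrics fail in this way on log-concave posteriors with bounded gradient and Hessian.

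## 1 Introduction

Langevin algorithms are a standard tool for sampling neural network posteriors, because one step costs about as much as one step of gradient descent (Welling and Teh, 2011). Like gradient descent, they are slow on badly scaled problems. Optimizers address this with adaptive step sizes. A sampler that does the same needs an additional drift term, which involves second derivatives of the log posterior (Ma et al., 2015). Several algorithms therefore adapt their step sizes without the full term (Li et al., 2016; Kim et al., 2022; Yu et al., 2023).

Rensmeyer and Niggemann (2025) identified the diffusions that these algorithms follow at vanishing step size and computed their stationary densities in one dimension. For the Riemannian algorithms, they found the posterior multiplied by a negative power of the metric. This is a substantial bias. Still, if the metric is bounded above and below, it is a bounded change of density, and importance weights would remove it. Neural networks have more than one parameter, however, and it is not clear that the one-dimensional picture is representative.

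Our main research question is therefore the following:

*For which adaptive metrics is a stationary distribution guaranteed to exist when the correction term is incomplete?*

We also ask a second question:

*Does the answer change if the posterior is log-concave?*

## 2 Background: Langevin Sampling of Bayesian Posteriors

Throughout, $\theta\in\mathbb R^d$ is the parameter vector, $p(\theta|\mathcal D)\propto e^{-U(\theta)}$ is the posterior, and $g=\nabla U$ is the full-batch gradient. The letter $Z$ denotes a normalization constant, and $C$ denotes a constant that may change from line to line. We call a proper posterior **regular** if $U$ is smooth and $\nabla U$ and $\nabla^2U$ are bounded.

### 2.1 Riemannian Langevin Dynamics

A metric assigns a symmetric positive definite matrix $G(g)$ to each value of the gradient. We consider the diffusions

$$d\theta_t=\tfrac12\big(-Gg+\kappa\Gamma\big)\,dt+G^{1/2}dB_t,\qquad \Gamma_i(\theta)=\sum_j\frac{\partial}{\partial\theta_j}G_{ij}(\nabla U(\theta)),\tag{1}$$

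whose generator $L$ is given by

$$2L\Psi=\operatorname{tr}(G\nabla^2\Psi)+(-Gg+\kappa\Gamma)\cdot\nabla\Psi .$$

The choice $\kappa=1$ is Riemannian Langevin dynamics, for which the posterior is stationary (Patterson and Teh, 2013; Xifara et al., 2014). The choice $\kappa=0$ omits the correction.

Our metrics are locally Lipschitz, and we set $\Gamma=0$ on the null set where $G(\nabla U)$ is not differentiable. In all cases below, the coefficients of (1) are bounded and $G$ is continuous. Hence (1) has a weak solution that is unique in law (Stroock and Varadhan, 1979).

### 2.2 The Adaptive Algorithms

In practice, the metric is computed from a moving average. With $g_k=\nabla U(\theta_k)$, $\alpha\in[0,1)$ and independent standard Gaussian vectors $\xi_k$, the updates are

$$\begin{aligned}V_k&=\alpha V_{k-1}+(1-\alpha)h(g_k),\qquad G_k=F(V_k),\\ \theta_{k+1}&=\theta_k+\tfrac{\epsilon_k}{2}\big(-G_kg_k+\kappa\Gamma_k\big)+\sqrt{\epsilon_k}\,G_k^{1/2}\xi_k .\end{aligned}\tag{2}$$

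Here $\Gamma_k=\Gamma(g_k,V_k,\nabla^2U(\theta_k))$, where

$$\Gamma(g,V,H)_i=\sum_{j,l}\big(DF(V)[\partial_lh(g)]\big)_{ij}H_{jl}.\tag{3}$$

Differentiating $G_k$ only through the current gradient, as Li et al. (2016) do, gives $\kappa=1-\alpha$. Dropping the term gives $\kappa=0$. The diffusion associated with (2) is (1) with $G=F\circ h$. For $d=1$, the result of Rensmeyer and Niggemann is the stationary density

$$\pi(\theta)=Z\,p(\theta|\mathcal D)\,G(U'(\theta))^{\kappa-1}.\tag{4}$$

Let $O$ be the set of vectors with no zero coordinate. We make three standing assumptions.

- **(A1)** The map $h$ is smooth and takes values in a closed convex set $\mathcal V$, which contains $V_{-1}$. The map $F$ is continuous on $\mathcal V$ with symmetric positive definite values, and $G=F\circ h$ is locally Lipschitz.
- **(A2)** For each $g\in O$, the map $F$ extends smoothly to a neighborhood of $h(g)$, and (3) holds on that neighborhood.
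- **(A3)** The function $\Gamma(g,V,H)$ is measurable. It satisfies $|\Gamma(g,V,H)|\le C\|H\|$ when $g$ and $V\in\alpha\mathcal V+(1-\alpha)h(g)$ range over bounded sets.

These assumptions cover the following algorithms, for any $\lambda>0$ and $\beta>0$.

*Preconditioned SGLD*, or PSGLD (Li et al., 2016), has $h(g)=g\odot g$ and $F(V)=\operatorname{diag}\big(1/(\lambda+\sqrt{V_i})\big)$. Here
$$\Gamma(g,V,H)_i=-\frac{g_iH_{ii}}{\sqrt{V_i}\,(\lambda+\sqrt{V_i})^2},$$
with $0/0=0$. Assumption (A3) follows from $V_i\ge(1-\alpha)g_i^2$.

The *Monge metric* (Yu et al., 2023) has $h(g)=g$ and $F(V)=I-\beta^2VV^T/(1+\beta^2|V|^2)$.

The *Shampoo metric* (Yu et al., 2023) acts on each weight matrix separately and averages $gg^T$ and $g^Tg$. We include a stability constant, so that on such a block
$$G(g)X=(\lambda I+gg^T)^{-1/4}X(\lambda I+g^Tg)^{-1/4}.$$

We also treat *Adam SGLD* (Kim et al., 2022), which is not of the form (2). It uses the matrix $G_k$ of PSGLD, a constant $\nu>0$, and a second moving average $m_k=\alpha' m_{k-1}+(1-\alpha')g_k$ with $\alpha'\in[0,1)$:

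$$\theta_{k+1}=\theta_k-\tfrac{\epsilon_k}{2}\big(g_k+\nu G_km_k\big)+\sqrt{\epsilon_k}\,\xi_k .$$

Its diffusion is $d\theta_t=-\frac12(I+\nu G)g\,dt+dB_t$.

## 3 Stability Analysis of Samplers with Gradient-Dependent Metrics

Formula (4) has a simple interpretation for $\kappa=0$. A scalar metric changes the speed of the clock, and so it changes only how long the process stays in each region. A matrix-valued metric also changes the paths. It can then produce a steady probability current, which the tails of the posterior may be too weak to stop.

To make this precise, let the step sizes be deterministic, positive and nonincreasing, with $\tau_k=\sum_{j<k}\epsilon_j\to\infty$. We say that the sampler **escapes** on a posterior if there are $v,\bar\epsilon>0$ such that, from every initial state and almost surely,

$$\liminf_{t\to\infty}\frac{|\theta_t|}{t}\ge v\quad\text{for the diffusion},\qquad \liminf_{k\to\infty}\frac{|\theta_k|}{\tau_k}\ge v\quad\text{for the algorithm}.$$

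The second inequality is required for every schedule with $\lim_k\epsilon_k<\bar\epsilon$. This includes all sufficiently small constant step sizes and all schedules that decrease to zero.

If the sampler escapes, the probability of every bounded set tends to zero from every initial distribution. So neither the diffusion nor the algorithm with a small constant step size has a stationary distribution. We prove the two inequalities separately and do not rely on convergence of the algorithm to the diffusion.

### 3.1 The Necessity of Conformal Metrics

We call a metric **conformal** if $G(g)=f(g)G(0)$ for a scalar function $f$.

**Theorem 1.** *Let $d\ge1$, $\alpha\in[0,1)$ and $\kappa\in[0,1)$.*

*(a) If the metric is conformal, then for every regular posterior the diffusion (1) has the stationary density*
$$\pi(\theta)=Z\,p(\theta|\mathcal D)\,f(\nabla U(\theta))^{\kappa-1}.$$

*(b) If the metric is not conformal, then there is a regular posterior on which the sampler escapes. This posterior satisfies $p(\theta|\mathcal D)\le Ce^{-\delta|\theta|}$ for some $\delta>0$.*

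The proof is in Appendices A.1 to A.4. In one dimension every metric is conformal, and part (a) is formula (4). Part (b) shows that this formula already covers every metric for which the diffusion always has a stationary distribution.

For $d\ge2$, none of the PSGLD, Monge and Shampoo metrics is conformal. The theorem holds for every $\kappa<1$, so retaining any fixed fraction of the correction term does not restore the guarantee. The escape also persists under uniformly small perturbations of $\nabla U$ and $\nabla^2U$ (Lemma 2).

### 3.2 Log-Concave Posteriors

We call a metric **direction preserving** if $G(g)g$ is a multiple of $G(0)g$ for every $g$. Such a metric may adapt the length of the gradient step and the shape of the noise, but not the direction of the gradient step. Conformal metrics are direction preserving, and so is the Monge metric.

**Theorem 2.** *Let $\alpha\in[0,1)$.*

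*(a) If the metric is not direction preserving, then for every $\kappa\in[0,1)$ there is a regular log-concave posterior on which the sampler escapes.*

*(b) If the metric is direction preserving and $\kappa=0$, then on every regular log-concave posterior the diffusion has a stationary distribution. So does the algorithm at every sufficiently small constant step size.*

The two parts are proved in Appendices A.3 and A.5. For $\kappa=0$ they form an exact characterization.

Part (a) applies to PSGLD for every $d\ge2$. Indeed, $G(0)$ is a multiple of the identity, while $G(g)g=(g_i/(\lambda+|g_i|))_i$ is not parallel to $g=(1,2,0,\dots,0)$. It applies to Shampoo whenever some weight matrix has at least two rows and two columns, as a gradient with diagonal entries $1,2,0,\dots$ shows.

The proofs use two different mechanisms, which we describe informally here.

If the metric is not direction preserving, we build a straight valley whose walls have different slopes. The metric deflects the restoring force differently on the two walls. The components across the valley cancel over time, but those along the valley do not.

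If the metric is direction preserving but not conformal, this valley produces no current. We then build a periodic sequence of hills and cut fine grooves into one flank of each hill. The grooves hardly change $U$, but they change its gradient and hence the metric. As a result, the grooved flank has a different effective temperature from the smooth one, and the process crosses the hills preferentially in one direction.

In both cases, we finally add a weak confining term that makes the posterior proper without stopping the current.

### 3.3 Divergence of Adam SGLD

Adam SGLD has constant noise, but its gradient step changes direction. The valley construction therefore applies to it as well (see Appendix A.3).

**Theorem 3.** *For every $d\ge2$, $\lambda,\nu>0$ and $\alpha,\alpha'\in[0,1)$, there is a regular log-concave posterior on which Adam SGLD escapes.*

## 4 Evaluation on Standard Models

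The posteriors of the previous section are constructed for the purpose. We now show that the same failure occurs in two textbook models. The derivations are in Appendix A.6.

### 4.1 The Setup

The first model is the standard normal distribution on $\mathbb R^d$, sampled in the Monge metric. For $d=1$, $\beta=1$ and $\kappa=0$, this is one of the experiments of Rensmeyer and Niggemann. Its gradient is unbounded, so Theorem 2(b) does not apply.

The second model is a softmax classifier with only bias parameters. It has classes $0,\dots,d$, logits $0,\theta_1,\dots,\theta_d$, and the Jeffreys prior $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ on the class probabilities. Suppose that class $i$ is observed $N_i$ times, with $N$ observations in total. Then

$$U(\theta)=\frac{d+1+2N}{2}\log\Big(1+\sum_{j=1}^de^{\theta_j}\Big)-\sum_{i=1}^d\Big(N_i+\frac12\Big)\theta_i .\tag{5}$$

This posterior is regular and log-concave.

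### 4.2 Results

**Proposition 4.** *Consider the standard normal posterior in dimension $d\ge2$ with the Monge metric and $\kappa\in[0,1)$. Put*
$$\Lambda=1-(1-\kappa)\beta^2(d-1).$$
*The diffusion (1) has a stationary distribution if and only if $\Lambda>0$. In that case it has the stationary density*
$$\pi(\theta)=Z\,(1+\beta^2|\theta|^2)^{1-\kappa}e^{-\Lambda|\theta|^2/2}.$$
*If $\Lambda<0$, then $|\theta_t|\to\infty$ almost surely.*

With the settings of the one-dimensional experiment, the diffusion therefore has no stationary distribution in two dimensions and tends to infinity in three.

**Proposition 5.** *If there are at least $28N+10$ classes, then PSGLD with $\kappa=0$ escapes on the posterior (5). This holds for all observed labels, all $\alpha\in[0,1)$ and all $0<\lambda\le10^{-2}$.*

In particular, PSGLD escapes when it is asked to sample the Jeffreys prior of a ten-class softmax.

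## 5 Discussion and Outlook

Within assumptions (A1) to (A3), our main research question has a complete answer. With an incomplete correction term, the diffusion has a stationary distribution on all regular posteriors exactly when the metric is conformal. For all other metrics, the diffusion and the algorithm can leave every bounded set forever, so there is no stationary density left to reweight. As for the second question, when the term is omitted, log-concavity protects exactly the direction preserving metrics.

Rensmeyer and Niggemann proposed to repair the Riemannian algorithms by restoring $\kappa=1$. Our results show that, for nonconformal metrics, no smaller $\kappa\ge0$ even guarantees stability.

Two other lines of work are related. The first determines when a diffusion with position-dependent noise preserves the target (Xifara et al., 2014; Ma et al., 2015; Ayala et al., 2025). Theorem 1(a) is the standard zero-flux calculation used there. For $\kappa=0$ it is also the familiar effect of a time change (see Leroy et al., 2024). We include it to complete the dichotomy, and our contribution is the converse.

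The second concerns counterexamples for adaptive optimizers. Reddi et al. (2018) use changing objectives. Karimireddy et al. (2019) show that sign descent can stall in a nonsmooth convex valley, which is the closest precedent we know for our valley. Our potentials are fixed and smooth, and the noiseless flow $\dot\theta=-\frac12Gg$ stays in a bounded sublevel set of $U$. The escape is thus caused by the interaction of adaptivity with the injected noise. It also differs from the transience of Euler schemes studied by Roberts and Tweedie (1996), since it survives at vanishing step size.

That a periodic temperature profile can drive a particle through a periodic potential is due to Büttiker (1987) and Landauer (1988). Appendix A.4 shows that every direction preserving, nonconformal metric creates such a profile on a suitable posterior. The corrector expansion used there is the classical one of periodic homogenization (Bensoussan et al., 1978).

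Several questions remain. We have not quantified $\bar\epsilon$ or treated mini-batches. Our examples for PSGLD have exponential tails, and we do not claim that it escapes under a Gaussian prior. Finally, Theorem 2 does not classify direction preserving metrics on log-concave posteriors when $0<\kappa<1$.

## Appendix A: Derivations

We write $M=G(0)$ throughout.

### A.1 Derivation of the Stationary Density for Conformal Metrics

Suppose that a positive, locally Lipschitz probability density $\pi$ satisfies

$$G\nabla\log\pi=-Gg-(1-\kappa)\Gamma\quad\text{almost everywhere}.\tag{6}$$

Then $2\pi L\varphi=\operatorname{div}(\pi G\nabla\varphi)$, so $\int\pi L\varphi=0$ for all $\varphi\in C_c^\infty$. Thus $\pi$ is a time-independent weak solution of the Fokker–Planck equation. For bounded measurable coefficients, every probability solution of that equation is the family of marginals of a weak solution of the stochastic equation (Figalli, 2008). By uniqueness in law, $\pi$ is stationary.

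If $G=fM$, then $\Gamma=G\nabla_\theta\log f(\nabla U)$. Hence $e^{-U}f(\nabla U)^{\kappa-1}$ satisfies (6). It is integrable because $f(\nabla U)$ is bounded above and away from zero. This proves Theorem 1(a). ∎

### A.2 Derivation of a Criterion for Escape

We call $\Psi\in C^2(\mathbb R^d)$ a *test function* if $\nabla\Psi$ is bounded and $\nabla^2\Psi$ is bounded and uniformly continuous. For the algorithm, put

$$\Delta_k=V_k-h(g_k),\qquad \mathcal A_k=(-G_kg_k+\kappa\Gamma_k)\cdot\nabla\Psi(\theta_k)+\operatorname{tr}\big(G_k\nabla^2\Psi(\theta_k)\big).$$

**Lemma 1.** *Fix a regular posterior, a test function $\Psi$ and $\zeta>0$. There is $\bar\epsilon>0$ such that, for every initial state and every schedule with $\lim\epsilon_k<\bar\epsilon$, almost surely*

$$\limsup_k\frac1{\tau_k}\sum_{j<k}\epsilon_j|\Delta_j|\le\zeta,\qquad \limsup_k\frac1{\tau_k}\Big|\Psi(\theta_k)-\frac12\sum_{j<k}\epsilon_j\mathcal A_j\Big|\le\zeta .$$

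*Proof.* We use the following fact twice. A martingale whose $j$-th increment has conditional variance at most $C\epsilon_j$ is almost surely $o(\tau_k)$. This follows from $\sum_j\epsilon_j/\tau_{j+1}^2<\infty$, martingale convergence and Kronecker's lemma.

The function $h(\nabla U)$ is bounded and Lipschitz. From some deterministic index $k_0$ onward, we therefore have $|V_k|\le1+\sup|h(\nabla U)|$ and $\epsilon_k\le\bar\epsilon\le1$. Earlier indices do not affect the limits. For $k\ge k_0$, assumptions (A1) and (A3) give

$$|\theta_{k+1}-\theta_k|\le C\sqrt{\epsilon_k}\,(1+|\xi_k|),\tag{7}$$

where $C$ does not depend on the initial state or the schedule.

Since $\Delta_{k+1}=\alpha\big(\Delta_k+h(g_k)-h(g_{k+1})\big)$ and the step sizes are nonincreasing,

$$\epsilon_{k+1}|\Delta_{k+1}|\le\alpha\epsilon_k|\Delta_k|+C\sqrt{\bar\epsilon}\,\epsilon_k(1+|\xi_k|).$$

Sum this inequality and apply the martingale fact to $\sum_j\epsilon_j(|\xi_j|-\mathbb E|\xi_j|)$. The first upper limit is then at most $C\sqrt{\bar\epsilon}/(1-\alpha)$.

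Let $\varpi$ be a bounded modulus of continuity of $\nabla^2\Psi$. By Taylor's formula and (7), the conditional mean of $\Psi(\theta_{k+1})-\Psi(\theta_k)$ differs from $\epsilon_k\mathcal A_k/2$ by at most

$$C\epsilon_k\Big(\bar\epsilon+\mathbb E\big[(1+|\xi_0|)^2\,\varpi\big(C\sqrt{\bar\epsilon}\,(1+|\xi_0|)\big)\big]\Big).$$

By dominated convergence, this is at most $\zeta\epsilon_k$ for small $\bar\epsilon$. The conditional variance is at most $C\epsilon_k$ by (7). Summing and applying the martingale fact proves the second bound. ∎

**Lemma 2.** *Let $U_0$ be smooth with bounded gradient and Hessian, and let $L_0$ be the generator of (1) for $U_0$. Let $\Psi$ be a test function with $2L_0\Psi\ge c_0>0$ everywhere. If $\kappa>0$, assume also that*

$$\text{every }(g,H)\text{ in the closure of the range of }(\nabla U_0,\nabla^2U_0)\text{ has }g\in O\text{ or }H=0.\tag{8}$$

*Then there is $\delta>0$ such that the sampler escapes on every regular posterior with $|\nabla(U-U_0)|\le\delta$ and $\|\nabla^2(U-U_0)\|\le\delta$ everywhere.*

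*Proof.* For $V\in\alpha\mathcal V+(1-\alpha)h(g)$, define

$$\Phi(g,V,H,x,X)=\big(-F(V)g+\kappa\Gamma(g,V,H)\big)\cdot x+\operatorname{tr}(F(V)X).$$

Let $\mathcal K$ be the closure of the range of $(\nabla U_0,h(\nabla U_0),\nabla^2U_0,\nabla\Psi,\nabla^2\Psi)$. This set is compact.

The function $\Phi$ is continuous at each point of $\mathcal K$. This follows from (A1) if $\kappa=0$, from (A2) if $g\in O$, and from (A3) if $H=0$. On the range itself we have $\Phi=2L_0\Psi$, so $\Phi\ge c_0$ on $\mathcal K$. By compactness, there is $\delta>0$ such that $\Phi\ge c_0/2$ within distance $3\delta$ of $\mathcal K$. Decreasing $\delta$, and using the local Lipschitz continuity of $h$, we obtain for every $U$ as in the statement that

$$\mathcal A_k\ge c_0/2\quad\text{whenever }|\Delta_k|\le\delta .$$

For $k\ge k_0$ the variables $\mathcal A_k$ are uniformly bounded, so $\mathcal A_k\ge c_0/2-C|\Delta_k|$. Lemma 1 with small $\zeta$ gives $\liminf_k\Psi(\theta_k)/\tau_k\ge c_0/8$.

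For the diffusion, $\Gamma(\theta)$ equals $\Gamma(g,h(g),\nabla^2U)$ where $g\in O$, and it is bounded by $C\|\nabla^2U\|$ everywhere. These are the only properties of $\Gamma$ used in the continuity argument. Hence $2L\Psi\ge c_0/2$ for small $\delta$. The martingale in Itô's formula has quadratic variation at most $Ct$, so $\liminf_t\Psi(\theta_t)/t\ge c_0/4$ almost surely.

Since $\Psi$ is Lipschitz, the sampler escapes. ∎

If $U_0$ is bounded below, we may take

$$U(\theta)=U_0(\theta)+\delta\sqrt{1+|\theta|^2}.\tag{9}$$

This defines a regular posterior with $p(\theta|\mathcal D)\le Ce^{-\delta|\theta|}$, which is log-concave if $U_0$ is convex. It therefore remains to construct $U_0$ and $\Psi$.

In both constructions, these functions depend only on $z=e\cdot\theta$ and $y=n\cdot\theta$, for two linearly independent vectors $e$ and $n$. We write $\nabla U_0=te+sn$, so that in A.3 and A.4 the letters $t$ and $s$ denote slopes. Define

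$$a=n^TG(te+sn)n,\qquad b=e^TG(te+sn)n,\qquad c=e^TG(te+sn)e .$$

Since $\Gamma=(\partial_zG)e+(\partial_yG)n$, the generator is

$$\begin{aligned}2L_0\Psi={}&c\Psi_{zz}+2b\Psi_{zy}+a\Psi_{yy}\\&+\big[-tc-sb+\kappa(\partial_zc+\partial_yb)\big]\Psi_z+\big[-tb-sa+\kappa(\partial_zb+\partial_ya)\big]\Psi_y .\end{aligned}\tag{10}$$

We will also use an elementary observation. Let $\varphi:\mathbb R\to\mathbb R$ be locally Lipschitz and smooth away from zero. Let $s$ be a smooth function whose derivative vanishes at its zeros. Then $\varphi\circ s$ is $C^1$, because its derivative is zero at those points and is locally bounded by $C|s'|$.

### A.3 Derivation of Escape for Metrics That Are Not Direction Preserving

The set of $g$ for which $G(g)g$ and $Mg$ are linearly independent is open and nonempty. It therefore contains some $n\in O$. Choose $e$ with $e^TMn=0$ and $e^TG(n)n\ne0$.

Set $t=0$ and regard $a$ and $b$ as functions of $s$. They are locally Lipschitz and smooth away from zero, with $a>0$ and $b(0)=0\ne b(1)$. Put

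$$J(s)=\kappa\int_0^sa^{\kappa-1}b',\qquad Q(s)=a^{\kappa-1}b-J(s).$$

For $s\ne0$ we have $Q'=(1-\kappa)a^\kappa(b/a)'$. Since $\kappa\ne1$ and $b/a$ is not constant, $Q$ is not constant. By continuity, there are $s_-<0<s_+$ with $Q(s_-)\ne Q(s_+)$. After replacing $e$ by $-e$ if necessary, there are $q>0$ and $Q_0\in\mathbb R$ with

$$Q(s_-)-Q_0=2q,\qquad Q(s_+)-Q_0=-2q .$$

Choose two smooth nondecreasing functions.

- The function $s_1$ equals $s_-$ on $(-\infty,-1]$ and $s_+$ on $[1,\infty)$. Its derivative vanishes at its zeros.
- The function $\sigma$ satisfies $|\sigma|\le1$. Its derivative has compact support and is at least $1/2$ on $[-1,1]$.

For $\eta>0$, let

$$s(y)=s_1(y/\eta),\qquad U_0=\int_0^ys,\qquad \Psi=z+\chi(y),$$

where

$$\chi'(y)=a(s(y))^{-\kappa}\big[q\,\sigma(y/\eta)-Q_0-J(s(y))\big].$$

The function $U_0$ is convex and bounded below. Its gradient and Hessian have compact range, and (8) holds because $s'=0$ wherever $s=0$. By the observation above, $\chi'$ is $C^1$. It is constant near $+\infty$ and near $-\infty$, so $\Psi$ is a test function.

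Equation (10) now gives

$$\begin{aligned}2L_0\Psi&=-s(b+a\chi')+a^{1-\kappa}\,\partial_y\big(a^\kappa\chi'+J(s)\big)\\&=a^{1-\kappa}\Big\{-s\big[Q(s)-Q_0+q\,\sigma(y/\eta)\big]+\frac q\eta\,\sigma'(y/\eta)\Big\}.\end{aligned}\tag{11}$$

For $|y|\ge\eta$, the expression in braces is at least $q\min(|s_-|,s_+)$. For $|y|\le\eta$, it is at least $q/(2\eta)-C$, with $C$ independent of $\eta$. For small $\eta$, the function $2L_0\Psi$ is therefore bounded below by a positive constant. Lemma 2 and (9) prove Theorem 2(a). They also prove Theorem 1(b) for these metrics. ∎

**Adam SGLD.** Take the pair $(m_k,V_k)$ as the moving average, with $h(g)=(g,g\odot g)$. The drift and noise covariance are continuous functions of this pair and of $g_k$. The proofs of Lemmas 1 and 2 thus apply as in the case $\kappa=0$, with $\max(\alpha,\alpha')$ in the bound for $\Delta_k$.

Carry out the construction above with $\kappa=0$ and with $I+\nu G$ in place of $G$. This matrix is not direction preserving, as $g=(1,2,0,\dots,0)$ again shows. Since the noise covariance is $I$, equation (11) becomes

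$$2L_0\Psi=-sa\big[Q(s)-Q_0+q\,\sigma(y/\eta)\big]+|n|^2\frac q\eta\,\sigma'(y/\eta).$$

The same two cases give a positive lower bound for small $\eta$. This proves Theorem 3. ∎

### A.4 Derivation of Escape for the Remaining Nonconformal Metrics

Now suppose that the metric is direction preserving but not conformal. For $g\ne0$, write $G(g)g=f(g)Mg$. The function $f(g)=g^TG(g)g/g^TMg$ is positive, and it is smooth on $O$.

By continuity, there is $e\in O$ for which $G(e)$ is not a multiple of $M$. The symmetric matrix $G(e)-f(e)M$ is nonzero and annihilates $e$. Its quadratic form is thus nonzero at some vector, and it is unchanged when we add a multiple of $e$ to that vector. We can therefore choose $n$ with

$$n^TMe=0,\qquad n^TMn=1,\qquad a_0:=n^TG(e)n\ne f(e).$$

Put $\rho=f(e)/a_0-1$. Then $\rho\ne0$ and $\rho>-1$, so $1+\kappa\rho>0$.

At $g=e+sn$, multiplying $G(g)g=f(g)Mg$ by $n^T$ gives $b+sa=sf$. Hence, at $t=1$,

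$$b=a_0\rho s+O(s^2).\tag{12}$$

**Step 1: The effect of grooves.** Set $t=1$ and $s=A\cos\phi$, where the amplitude $A$ is small enough that $e+sn\in O$. Then $a$, $b$ and $c$ are smooth functions of $(A,\phi)$. Let $\langle\cdot\rangle$ be the average over $\phi\in[0,2\pi]$, and define

$$\overline r=\frac{\langle a^{\kappa-1}r\rangle}{\langle a^{\kappa-1}\rangle},\qquad \mathcal Lw=a^{1-\kappa}(a^\kappa w_\phi)_\phi=aw_{\phi\phi}+\kappa a_\phi w_\phi .$$

If $\overline r=0$, two integrations give a unique periodic solution of $\mathcal Lw=r$ with $\langle w\rangle=0$. This solution depends smoothly on parameters.

The function $a^{\kappa-1}b_\phi$ is the $\phi$-derivative of a function of $s$, so $\overline{b_\phi}=0$. Let $\chi(A,\phi)$ be the mean-zero solution of $\mathcal L\chi=-\kappa b_\phi$. It vanishes at $A=0$ and satisfies

$$a^\kappa\chi_\phi=C_A-\kappa\int_0^sa^{\kappa-1}b_s .$$

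The condition $\langle\chi_\phi\rangle=0$ gives $C_A=O(A^2)$. By (12),

$$\chi_\phi=-\kappa\rho s+O(A^2).\tag{13}$$

Define

$$D=c+2b\chi_\phi+\kappa b_\phi\chi,\qquad S=-c-sb-(b+sa)\chi_\phi .$$

Integration by parts gives $\overline{\kappa b_\phi\chi}=-\overline{\chi\mathcal L\chi}=\overline{a\chi_\phi^2}$. Together with (12) and (13), this yields

$$\overline D+\overline S=\overline{(b+a\chi_\phi)(\chi_\phi-s)}=-\tfrac12a_0(1-\kappa)\rho(1+\kappa\rho)A^2+O(A^3).\tag{14}$$

The coefficient of $A^2$ is nonzero. Moreover, $\overline D\to e^TG(e)e>0$ as $A\to0$. We can thus fix a small $A_*>0$ such that $\overline D>0$ for $0\le A\le A_*$ and

$$\gamma:=\frac{\overline D+\overline S}{\overline D}\bigg|_{A=A_*}\ne0 .$$

**Step 2: The potential.** For $T>0$, choose smooth functions $P(z)$ and $A(z)$ of period $\ell=2T+10$ with the following properties. Intervals are understood modulo $\ell$.

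- We have $P'=1$ on $(-2,T+2)$, and $P''=0$ wherever $P'=0$.
- We have $0\le A\le A_*$, with $A=A_*$ on $[0,T]$ and $A=0$ outside $[-1,T+1]$. The shapes of the two transitions do not depend on $T$.

With $\phi=y/\eta$, set

$$U_0=P(z)+\eta A(z)\sin\phi,\qquad \Psi=\psi(z)+\eta\,\psi'(z)\chi(A(z),\phi)+\eta^2w(z,\phi).$$

The functions $\psi$ and $w$ are chosen in Step 3 and do not depend on $\eta$. They will be smooth for $z\in(-2,T+2)$, and $w$ will vanish for $z$ outside $[-1,T+1]$.

For $z\in(-2,T+2)$ we have $t=1+\eta A'\sin\phi$ and $s=A\cos\phi$. In the following expansions, coefficients on the right are evaluated at $t=1$:

$$\begin{aligned}\Psi_z&=\psi'+\eta(\psi''\chi+\psi'A'\chi_A)+O(\eta^2),&\Psi_y&=\psi'\chi_\phi+\eta w_\phi,\\ \Psi_{zy}&=\psi''\chi_\phi+\psi'A'\chi_{A\phi}+O(\eta),&\Psi_{yy}&=\eta^{-1}\psi'\chi_{\phi\phi}+w_{\phi\phi},\\ \partial_yb&=\eta^{-1}b_\phi+A'(b_t\sin\phi)_\phi+O(\eta),&\partial_zb&=A'b_A+O(\eta).\end{aligned}$$

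The last line holds for $a$ and $c$ as well. Also, $\Psi_{zz}=\psi''+O(\eta)$, and the coefficient of $\Psi_{yy}$ is $a+\eta A'a_t\sin\phi+O(\eta^2)$.

Insert these expansions into (10). The terms of order $\eta^{-1}$ sum to $\eta^{-1}\psi'(\mathcal L\chi+\kappa b_\phi)=0$. What remains is

$$2L_0\Psi=\mathcal Lw+D\psi''+(S+A'R)\psi'+O(\eta),\tag{15}$$

uniformly for $z\in[-1,T+1]$ and all $\phi$. Here

$$R=2b\chi_{A\phi}+a_t\sin\phi\,\chi_{\phi\phi}+\kappa\Big[c_A+(b_t\sin\phi)_\phi+b_\phi\chi_A+\big(b_A+(a_t\sin\phi)_\phi\big)\chi_\phi\Big].$$

We only need that $R$ is a smooth function of $(A,\phi)$ that does not depend on $T$.

For $z$ outside $[-1,T+1]$ we have $\Psi=\psi$. Put $\tilde c(z)=e^TG(P'(z)e)e$, which is positive and $C^1$ by the observation in A.2. There, (10) reads

$$2L_0\Psi=\tilde c\,\psi''+(-\tilde cP'+\kappa\tilde c')\psi'.\tag{16}$$

**Step 3: The test function.** Define

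$$(\hat D,\hat S)=\begin{cases}(\overline D,\ \overline S+A'\overline R)&\text{on }(-2,T+2),\\ (\tilde c,\ -\tilde cP'+\kappa\tilde c')&\text{outside }[-1,T+1].\end{cases}$$

On the overlap, both lines equal $(e^TG(e)e,\,-e^TG(e)e)$. Thus $\hat D$ and $\hat S$ are continuous and periodic, with $\hat D>0$, and they are smooth on $(-2,T+2)$.

The function $P'-\kappa(\log\tilde c)'$ integrates to zero over a period. Adding it to $\hat S/\hat D$ gives a function that vanishes outside $[-1,T+1]$. Therefore

$$\mathcal I:=\int_0^\ell\frac{\hat S}{\hat D}\,dz=\int_{-1}^{T+1}\frac{\hat D+\hat S}{\hat D}\,dz=\gamma T+C_1 .$$

The constant $C_1$ comes from the two transitions and does not depend on $T$. Since $\gamma\ne0$, we can fix $T$ with $\mathcal I\ne0$.

The period map of the linear equation

$$\hat D\omega'+\hat S\omega=1$$

is affine with slope $e^{-\mathcal I}\ne1$, so it has a fixed point. Hence the equation has a periodic $C^1$ solution $\omega$, which is smooth on $(-2,T+2)$. Let $\psi$ be a primitive of $\omega$.

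For $z\in(-2,T+2)$, the function

$$r=1-D\psi''-(S+A'R)\psi'$$

satisfies $\overline r=0$. Let $w$ be the mean-zero solution of $\mathcal Lw=r$. Where $A=A'=0$ we have $r=0$, so $w$ extends smoothly by zero to the rest of the period.

By (15) and (16), $2L_0\Psi=1+O(\eta)$ uniformly on $\mathbb R^d$. Fix $\eta$ so small that $2L_0\Psi\ge1/2$ and that $te+sn\in O$ for $z\in[-1,T+1]$.

The first and second derivatives of $U_0$ and $\Psi$ are continuous and periodic in $(z,y)$. Their range is therefore compact, and $\Psi$ is a test function. Outside $[-1,T+1]$, the gradient $P'e$ lies in $O$ unless $P'=0$, and in that case the Hessian $P''ee^T$ vanishes. So (8) holds. Since $U_0$ is bounded, Lemma 2 and (9) complete the proof of Theorem 1(b). ∎

### A.5 Derivation of Stationarity for Direction Preserving Metrics

Let $\kappa=0$, let $G(g)g=f(g)Mg$, and let the posterior be regular and log-concave. A convex $U$ with $e^{-U}$ integrable grows at least linearly. Hence, for some $c_1>0$,

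$$\theta\cdot g\ge U(\theta)-U(0)\ge c_1|\theta|-C .$$

The function $f(g)=g^TG(g)g/g^TMg$ is bounded away from zero on bounded sets of nonzero $g$. For the test function $\Psi=(1+\theta^TM^{-1}\theta)^{1/2}$, we obtain

$$2L\Psi=-f(g)\frac{\theta\cdot g}{\Psi}+O(1/|\theta|)\le-c_2<0$$

outside a closed ball $\mathcal B$. A nondegenerate diffusion with bounded Lipschitz coefficients that admits such a nonnegative function has a stationary distribution (Khasminskii, 2012, Chapters 3 and 4).

For the algorithm, uniform continuity of $F$ on bounded sets gives, for $k\ge k_0$,

$$\mathcal A_k\le-c_2/2+C\,\mathbf 1_{\mathcal B}(\theta_k)+C|\Delta_k| .$$

Since $\Psi\ge0$, Lemma 1 shows that for every sufficiently small constant step size,

$$\liminf_k\frac1k\sum_{j<k}\mathbf 1_{\mathcal B}(\theta_j)>0\quad\text{almost surely}.$$

The sequence $V_k$ is deterministically bounded. By Fatou's lemma, the time-averaged probability that the chain $(\theta_k,V_{k-1})$ lies in a certain compact set does not tend to zero.

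This chain is weak Feller, because its update is continuous in the state. For a weak Feller chain on a locally compact separable metric space with no invariant probability, the time-averaged probability of every compact set tends to zero (Meyn and Tweedie, 2009, Section 12.1). Hence an invariant probability exists. This proves Theorem 2(b). ∎

### A.6 Derivations for the Standard Models

**The normal distribution.** Put $r=|\theta|$ and $f(r)=1/(1+\beta^2r^2)$. The Monge metric has eigenvalue $f$ in the radial direction and eigenvalue $1$ in all orthogonal directions. Consequently,

$$\Gamma=\big(f'-(d-1)\beta^2rf\big)\frac\theta r .$$

The coefficients of (1) are smooth and bounded. Direct substitution shows that $f^{\kappa-1}e^{-\Lambda r^2/2}$ satisfies (6). If $\Lambda>0$, this function is integrable and gives the stated stationary density.

By Itô's formula, the radius is a one-dimensional diffusion $dr=\mu\,dt+\sqrt f\,dW$ with

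$$\frac{2\mu}f=-\Lambda r+\frac{d-1}r+\kappa\frac{f'}f .$$

Up to constants, its scale and speed densities are

$$r^{1-d}f^{-\kappa}e^{\Lambda r^2/2}\qquad\text{and}\qquad r^{d-1}f^{\kappa-1}e^{-\Lambda r^2/2}.$$

We apply the classification of one-dimensional diffusions (Kallenberg, 2002, Chapter 23). For $d\ge2$ the scale density is not integrable at zero, so zero is not reached. If $\Lambda\le0$, the speed measure is infinite, so the radius has no stationary distribution, and neither does $\theta_t$. If $\Lambda<0$, the scale density is integrable at infinity, so $r_t\to\infty$ almost surely. This proves Proposition 4. ∎

**The softmax model.** Put $K=d+1+2N\ge10$ and

$$y_i=\frac{Ke^{\theta_i}}{1+\sum_je^{\theta_j}},\qquad \Psi=K\log\Big(1+\sum_je^{\theta_j}\Big)+3\sum_i\theta_i .$$

Then $\Psi$ is a test function, and

$$g_i=\tfrac12(y_i-2N_i-1),\qquad \partial_i\Psi=y_i+3,\qquad \partial_{ii}\Psi=y_i(1-y_i/K).$$

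For PSGLD with $\kappa=0$, this gives $2L\Psi=\sum_{i=1}^dE_i$, where

$$E_i=\frac{2y_i(1-y_i/K)-(y_i+3)(y_i-2N_i-1)}{2\lambda+|y_i-2N_i-1|}.$$

We claim that

$$E_i+\tfrac52(y_i-1)\ge\begin{cases}2/5&\text{if }N_i=0,\\-11/2&\text{if }N_i>0.\end{cases}\tag{17}$$

The second case follows from $E_i\ge-(y_i+3)$ and $y_i\ge0$. For the first case, since $K\ge10$, it suffices to show that

$$\Pi(y)=2y\Big(1-\frac y{10}\Big)-(y+3)(y-1)+\Big(\frac52(y-1)-\frac25\Big)\big(2\lambda+|y-1|\big)$$

is nonnegative for $y\ge0$. For $y=1-x$ with $0\le x\le1$, we have

$$\Pi\ge1.8+1.8x-3.5x^2-5.8\lambda\ge0.1-5.8\lambda>0 .$$

For $y=1+x$ with $x\ge0$, we have

$$\Pi\ge1.8-2.8x+1.3x^2-0.8\lambda\ge0.29-0.8\lambda>0 .$$

This proves (17).

At most $N$ classes have $N_i>0$, and $\sum_{i=1}^d(y_i-1)\le K-d=2N+1$. Summing (17) and using $d\ge28N+9$ gives

$$2L\Psi\ge\tfrac25(d-N)-\tfrac{11}2N-\tfrac52(2N+1)=0.4\,d-10.9\,N-2.5\ge1 .$$

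Lemma 2 with $U_0=U$ proves Proposition 5. ∎
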